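# Unconditional Stability of Fully Implicit Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit updates are valued because they are believed not to diverge when the step size is too large. For fully implicit online learning (FIOL), which linearizes neither the loss nor the regularizer, the existing argument assumes that the gradients along the run stay bounded. In this paper we prove stability without that assumption. For linear prediction with finitely many feature vectors, FIOL satisfies $\|w_t-u\|\le C(\|w_1-u\|+\epsilon)$, where $\epsilon$ is the misfit of a reference point $u$. One constant serves all orders of the examples, all step sizes, all convex losses and all separable mirror maps. If every direction keeps receiving updates, all limit points lie within $C\epsilon$ of $u$. For the logistic and exponential losses, the iterates grow at most logarithmically in the sum of the step sizes. Some structure of the mirror map is necessary: a smooth, strongly convex one in the plane makes FIOL diverge on four examples. The proof rests on a new existence theorem for variational inequalities with values in an ordered field.

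## 1 Introduction

An implicit update minimizes the current loss, plus a proximity term, without linearizing it. Examples are passive aggressive learning [2], implicit online learning [3] and implicit SGD [4]. Following McMahan [5], Song, Liu, Liu, Jiang and Zhang [1] treat both the loss and the regularizer implicitly, allow an arbitrary Bregman divergence, and call the method FIOL. Numerical stability is one of their main motivations. They argue that an overlarge step size leaves FIOL at a fixed accuracy instead of making it diverge.

Their argument is conditional. It covers the Euclidean distance, and it assumes that the derivatives of the losses at the iterates are bounded. For the squared loss, this is the statement to be proved. Later regret bounds exploit slowly varying losses [6], and the stability theorems for stochastic proximal methods use independent samples together with a form of strong convexity [7] or square-summable step sizes [8]. The difficulty is that, when no point fits all the examples, each step can increase the divergence from any fixed comparator. The usual telescoping argument then gives a bound that grows with time.

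Boundedness in an arbitrary order is understood in two geometries. In the Euclidean geometry, relaxed projections onto finitely many hyperplanes [9], affine subspaces [10] or polyhedra [11] have bounded orbits; see also [12, 13]. This covers Euclidean FIOL on a finite data set without a regularizer, when the losses have minimizers. The second geometry is that of the mirror map $\sum_j e^{w_j}$. There, the continuous-time question is the boundedness and persistence problem for chemical reaction networks [14, 15]. It was open for decades, and a proof for weakly reversible networks appeared in 2026 [16]. Bounds that are uniform over the geometry are classical for a single diagonally weighted projection [17]. We know of no earlier bound on whole trajectories for general separable mirror maps, uniform or not.

We prove such a bound. First, FIOL never diverges, and the constant depends only on the directions that appear in the problem (Theorem 1). Second, FIOL does reach a fixed accuracy, independent of the initial point, the step sizes and the mirror map (Theorem 2). Third, losses without a minimizer cost only a logarithm (Theorem 3). Finally, stability is false for arbitrary Bregman divergences (Proposition 1).

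We follow the iterates through a linear function of $\nabla\psi(w_t)$ whose coefficient vector is close to the rescaled iterate. This idea comes from the invariant polytopes of [14, 15, 16], which are built for the exponential map. Our new step is to show that one suitable vector exists for every sequence of separable mirror maps, however degenerate (Section 3). The argument uses compactness and gives no explicit value for the constant.

## 2 Theory

We first fix the notation and the setting. The norm $\|\cdot\|$ is Euclidean, $\iota_\Omega$ is the indicator function of $\Omega$, and $B_\psi(w,v)=\psi(w)-\psi(v)-\langle\nabla\psi(v),w-v\rangle$. With step sizes $\eta_t>0$, FIOL is

$$
w_{t+1}=\arg\min_{w\in\Omega}\Big\{f_t(w)+r(w)+\frac1{\eta_t}B_\psi(w,w_t)\Big\}.\tag{1}
$$

Fix two finite families $\mathcal A=(a_1,\dots,a_m)$ and $\mathcal B=(b_1,\dots,b_N)$ in $\mathbb R^d$, where $\mathcal B$ spans $\mathbb R^d$. **Throughout, $C$ denotes a constant that depends only on $\mathcal A$ and $\mathcal B$.**

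**Assumption 1.** For every $t$,
$$
f_t(w)+r(w)+\iota_\Omega(w)=\sum_{i=1}^m\phi_{t,i}(a_i^Tw),
$$
where each $\phi_{t,i}$ is a finite convex function on $\mathbb R$ plus the indicator of a closed interval, possibly $\mathbb R$.

This covers any convex loss of a linear prediction when the features come from a finite set. It allows mini-batches, labels that change with time, and polyhedral constraints. It also covers the $\ell_1$, ridge, elastic net and fused lasso regularizers. If $f_t$ is an indicator, Eq. (1) is a Bregman projection.

**Assumption 2.** $\psi(w)=\sum_{j=1}^N\psi_j(b_j^Tw)$, where $\psi_j$ is differentiable and strictly convex on an open interval $U_j$.

When $\mathcal B$ is the standard basis, these are all the separable mirror maps, including the Euclidean distance and the Shannon, Burg and Tsallis entropies. Other choices give Mahalanobis distances and logarithmic barriers of polytopes. We consider runs whose iterates exist and lie in $\operatorname{dom}\psi=\{w:b_j^Tw\in U_j\text{ for all }j\}$.

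We say that $u\in\mathbb R^d$ has *misfit* $\epsilon\ge0$ if every $\phi_{t,i}$ has a minimizer within distance $\epsilon$ of $a_i^Tu$. For the lasso with labels $|y_t|\le Y$, the origin has misfit $Y$. For the support vector machine it has misfit $1$. In both cases the regularization weight is irrelevant.

Call a sequence $\{w_t\}$ in $\operatorname{dom}\psi$ *$\epsilon$-admissible about $u$* if there are scalars $c_{t,i}$ with

$$
\begin{aligned}
&\nabla\psi(w_t)-\nabla\psi(w_{t+1})=\sum_{i=1}^mc_{t,i}a_i,\\
&c_{t,i}\,a_i^T(w_{t+1}-u)\ge0\quad\text{whenever }|a_i^T(w_{t+1}-u)|>\epsilon .
\end{aligned}\tag{2}
$$

**Lemma 1.** *Under Assumption 1, if $u$ has misfit $\epsilon$, then the iterates of FIOL are $\epsilon$-admissible about $u$. One can take $c_{t,i}=\eta_tg_{t,i}$ with $g_{t,i}\in\partial\phi_{t,i}(a_i^Tw_{t+1})$.*

The signs in Eq. (2) refer to the new point $w_{t+1}$, which is what the implicit update provides. The sizes of the coefficients are unrestricted. Our main result is that the signs suffice.

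**Theorem 1.** *Under Assumption 2, every sequence that is $\epsilon$-admissible about $u$ satisfies*
$$
\|w_t-u\|\le C\big(\|w_1-u\|+\epsilon\big)\qquad\text{for all }t.\tag{3}
$$
*In particular, under Assumptions 1 and 2, FIOL satisfies Eq. (3) for all step sizes and every $u$ with misfit $\epsilon$.*

The initial point can only be forgotten if the updates keep acting in every direction. For $\sigma\in\{-1,+1\}$, call the pair $(i,\sigma)$ *excited* if
$$
\sum_t\eta_t\big(\phi_{t,i}(a_i^Tu+\sigma s)-\min\phi_{t,i}\big)=\infty\qquad\text{for every }s>\epsilon .
$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $u$ be a point in the closure of $\operatorname{dom}\psi$ with misfit $\epsilon$. Suppose that for every $v\ne0$ some excited pair satisfies $\sigma a_i^Tv>0$. Then FIOL satisfies*
$$
\limsup_{t\to\infty}\|w_t-u\|\le C\epsilon .
$$

For example, take unregularized regression with the squared, absolute or Huber loss, and labels with $|y_t-x_t^Tu|\le\epsilon$. The hypothesis holds if the features span $\mathbb R^d$ and each receives an infinite total step size. An adversary may choose the order, the noise, the step sizes and the separable mirror map. The limiting error is still $O(\epsilon)$.

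**Remark 1.** For $u=0$, Theorem 1 extends to $\psi=\frac12\|w\|_p^2$, uniformly in $p\in(1,2]$. Put $\beta=\frac{2-p}{p-1}$, $M=\max_{t\le T}\|w_t\|_p$ and $\tilde w_t=\|w_t\|_p^\beta w_t$. Then $\nabla\psi(w_t)$ is the gradient of $\frac1p\sum_j|w_j|^p$ at $\tilde w_t$, so $\{\tilde w_t\}_{t\le T}$ is $M^\beta\epsilon$-admissible for that separable map. Applying Eq. (3) at a time when $M$ is attained gives $M\le\sqrt d\,C(\|w_1\|+\epsilon)$.

**Remark 2.** A reversible mass-action system has the form $\dot x=-\sum_ic_i(\tau)a_i$, where $c_i\,a_i^T\log x\ge0$ whenever $|a_i^T\log x|>\epsilon$ [15, Section 2.1]. Sampling $\log x$ finely enough gives an $(\epsilon+1)$-admissible sequence for $\psi=\sum_je^{w_j}$. So a single instance of Theorem 1 already contains boundedness and persistence for these systems, which are known from [16].

### 2.1 The regret for an arbitrary step size

Theorem 1 supplies the gradient bound that is assumed in [1]. We state the consequence for the lasso, whose loss is not Lipschitz.

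**Corollary 1.** *Let $\Omega=\mathbb R^d$, $f_t(w)=\frac12(x_t^Tw-y_t)^2$ with $|y_t|\le Y$, and $r(w)=\lambda\|w\|_1$. Let $\mathcal A$ contain all $x_t$ and the standard basis. Let $\psi$ satisfy Assumption 2 and be $\alpha$-strongly convex on $\mathbb R^d$. Put $\rho=\|w_1\|+Y$ and $F_t=f_t+r$. For every constant step size $\eta>0$ and every $w$,*
$$
\sum_{t=1}^T\big(F_t(w_t)-F_t(w)\big)\le\min\Big\{C\rho(\rho+\lambda)T,\ \ \frac{B_\psi(w,w_1)}{\eta}+\frac{C(\rho+\lambda)^2\eta T}{\alpha}\Big\}.
$$

The second bound is $O(\sqrt T)$ for $\eta\asymp T^{-1/2}$. The first does not depend on $\eta$.

### 2.2 The logistic and exponential losses

These losses have no minimizer, so the iterates need not be bounded. With labels $\pm1$, they satisfy

$$
\operatorname{sign}(z)\,g\ge-e^{-|z|}\qquad\text{for all }|z|>\epsilon\text{ and }g\in\partial\phi_{t,i}(z).\tag{4}
$$

So does every convex function with a minimizer in $[-\epsilon,\epsilon]$.

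**Theorem 3.** *Let Assumptions 1 and 2 and Eq. (4) hold, and let $\psi$ be $\alpha$-strongly convex on $\mathbb R^d$. Then FIOL satisfies*
$$
\|w_{T+1}\|\le C\Big(\|w_1\|+\epsilon+\log\Big(e+\frac1\alpha\sum_{t=1}^T\eta_t\Big)\Big).
$$

The logarithm is necessary. In one dimension, a Euclidean logistic step from $0$ solves $w=\eta/(1+e^w)$, so $w\sim\log\eta$ as $\eta\to\infty$. The linearized step goes to $\eta/2$.

### 2.3 The role of the assumptions

The regret bounds of [1] allow any strongly convex mirror map. Stability does not.

**Proposition 1.** *There is a strongly convex $C^\infty$ function $\psi$ on $\mathbb R^2$, and a set of four examples, for which unconstrained FIOL with $r=0$ has $\|w_t\|\to\infty$ in both of the following cases:*

1. *the squared loss, a cyclic order and suitable step sizes, in which case the regret is $\Theta(T^3)$;*
2. *the hinge loss, a constant step size and a suitable order.*

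The other features of Theorem 1 are needed even in the Euclidean case.

- **Finitely many directions.** With the hinge loss, $\eta_t=1$ and a unit feature $x_t\perp w_t$, we get $\|w_{t+1}\|^2=\|w_t\|^2+1$.
- **Both terms implicit.** Linearizing the loss $\frac12w^2$ gives divergence for $\eta>2$. Linearizing the regularizer $|w|$, with zero loss, sends $1$ to $1-\eta$.
- **A large constant.** Take the features $e_1$ and $e_j-2e_{j-1}$ for $2\le j\le d$, with labels $1,0,\dots,0$. By Theorem 2, cyclic least-squares FIOL with $\eta_t=1$ converges from $0$ to $(1,2,\dots,2^{d-1})$. Hence $C\ge2^{d-1}$.

## 3 Geometry

In a finite set $K$, a point $v$ of largest norm maximizes $\langle v,w\rangle$ over $w\in K$. We need a version of this fact for $\langle v,\nabla\psi(w)\rangle$ in which $\psi$ and $K$ run through a sequence while $v$ stays fixed. Taking a limit of good vectors does not work. The coordinates of $\nabla\psi$ can have very different sizes, so an arbitrarily small change of $v$ can move the maximizer far away. We keep track of these sizes in an ordered field.

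### 3.1 The variational inequality

Let $\mathbb K$ be an ordered field containing $\mathbb R$. The standard part of $\xi\in\mathbb K$ is $\operatorname{st}(\xi)=\sup\{s\in\mathbb R:s\le\xi\}\in[-\infty,\infty]$. It is nondecreasing, and it is $\mathbb R$-linear on the elements where it is finite.

**Lemma 2.** *Let $X=[-M,M]^N\subset\mathbb R^N$. Let $h:X\to\mathbb K$ be convex with respect to real convex combinations. Let each $q_j:[-M,M]\to\mathbb K$ be strictly increasing, and write $q(z)=(q_j(z_j))_j$. Then there is $v\in X$ such that*
$$
h(z)-h(v)\le\langle q(z),z-v\rangle\qquad\text{for all }z\in X.\tag{5}
$$

For $\mathbb K=\mathbb R$, one can maximize $h$ minus a primitive of $q$. In general, a maximum over the real points need not exist.

**Proof.** Call $v\to z$ a *move* if $z\neq v$ and
$$
h(z)-h(v)>\langle q(x),z-v\rangle
$$
for every $x$ in the open segment from $v$ to $z$. Since $\langle q(x),z-v\rangle\le\langle q(z),z-v\rangle$, a point with no move satisfies Eq. (5). Suppose that every point has a move.

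Call a set *invariant* if no move leaves it. By Zorn's lemma there is a minimal nonempty compact invariant set $Z\subset X$. It has at least two points. Let $\prod_j[\underline z_j,\overline z_j]$ be the smallest box containing $Z$.

*Step 1: a finite grid.* Let $s\in[\underline z_j,\overline z_j)$. The set $Z\cap\{x_j\le s\}$ is a nonempty, compact, proper subset of $Z$, so it is not invariant. Hence some move $v\to z$ in $Z$ has $v_j\le s<z_j$, and its $j$-th coordinate sweeps an interval $(s,s+\delta)$. Likewise, for $s\in(\underline z_j,\overline z_j]$, some move in $Z$ sweeps an interval $(s-\delta,s)$.

By compactness, finitely many *grid points*, including both endpoints, cut $[\underline z_j,\overline z_j]$ into open *grid intervals*, each of which is swept by a single move in $Z$. A *cell* is a product that takes a grid point or a grid interval in each coordinate.

The *pieces* of a move $v\to z$ in coordinate $j$ are the open intervals into which the grid points cut the open interval between $v_j$ and $z_j$. Thus every grid interval is a piece of some move in $Z$.

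*Step 2: removing a piecewise linear part.* Let $\ell_j:[\underline z_j,\overline z_j]\to\mathbb K$ be affine on the closure of each grid interval, with slope equal to the value of $q_j$ at the midpoint. Put
$$
\tilde h(x)=h(x)-\sum_j\ell_j(x_j),\qquad p_j=q_j-\ell_j'\ \text{ on the grid intervals}.
$$
Then $\tilde h$ is convex on the closure of each cell. On each grid interval, $p_j$ is strictly increasing and vanishes at the midpoint.

Let $v\to z$ be a move in $Z$, and let $\sigma_j=\operatorname{sign}(z_j-v_j)$. Choose any tag $\xi_I\in I$ in each piece $I$. In the definition of a move, take $x$ so close to $z$ that it lies beyond all the tags. Monotonicity gives

$$
\tilde h(z)-\tilde h(v)>\sum_j\sum_{I}|I|\,\sigma_jp_j(\xi_I),\tag{6}
$$

where the inner sum runs over the pieces in coordinate $j$.

*Step 3: scales.* For each cell $Q$ that meets $Z$, fix $y_Q\in Q\cap Z$ and a vertex $y_Q^+$ that maximizes $\tilde h$ on $\overline Q$. Subtract a constant from $h$ so that $\min_Q\tilde h(y_Q)=0$, and let $\mu=\max_Q\tilde h(y_Q^+)\ge0$.

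For any $x\in\overline Q$ we can write $y_Q=\tau x+(1-\tau)x'$ with $x'\in\overline Q$ and real $\tau\in(0,1]$. Therefore $-\mu/\tau\le\tilde h(x)\le\mu$.

A *scale* is an element $\Lambda=\max\{\mu,|p_j(s)|\}$ with $p_j(s)\ne0$. Scales exist because $Z$ is not a point. Given a scale, define
$$
\bar h=\operatorname{st}(\tilde h/\Lambda),\qquad \bar p_j=\operatorname{st}(p_j/\Lambda).
$$
The function $\bar p_j$ is nondecreasing on each grid interval and may take infinite values.

On each of the boxes $\overline Q$, the function $\bar h$ is finite, convex and at most $1$. It is therefore upper semicontinuous there [18]: as $x\to v$ in a box, we can write $x=(1-\tau)v+\tau x'$ with $x'$ in the box and $\tau\to0$. Finitely many of these boxes cover $Z$, so $\bar h$ is finite and upper semicontinuous on $Z$.

*Step 4: nonintegrable slopes.* Split each grid interval $(s,s')$ at its midpoint. Call a half *tame* if $\bar p_j$ is integrable on it for some scale, and hence for all larger scales. Otherwise call it *wild*. To a wild upper half attach the half-space $\{x_j<s'\}$, and to a wild lower half attach $\{x_j>s\}$.

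No move in $Z$ leaves one of these half-spaces. Indeed, a move with $v_j<s'\le z_j$ has a piece $I$ that ends at $s'$. Fix the tags in its other pieces, and take a scale that dominates the absolute values of the $p$'s at those tags. Then Eq. (6) bounds $\bar p_j$ from above on $I$ by a real number. By monotonicity, $\bar p_j$ is bounded on the upper half, so that half is tame. Lower halves are symmetric.

Choose $y\in Z$ lying in as many of the attached half-spaces as possible. Let $Y=\prod_jY_j$ be the set of points of the box that lie in exactly the same ones. Each $Y_j$ is an interval. By the choice of $y$, the set $Z\cap Y$ is invariant.

Now fix a scale $\Lambda$ for which all tame halves are integrable and $|\bar p_j(y_j)|\le1$ whenever $y_j$ is not a grid point. Define
$$
P_j(s)=\int_{y_j}^s\bar p_j,\qquad s\in\overline{Y_j}.
$$
We claim that $P_j$ is well defined with values in $(-\infty,+\infty]$, is lower semicontinuous, and equals $+\infty$ on $\overline{Y_j}\setminus Y_j$. By symmetry it suffices to consider $s\ge y_j$.

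The negative part of $\bar p_j$ is supported on lower halves. If a lower half contains $y_j$, then $\bar p_j\ge-1$ on its part to the right of $y_j$. Any other lower half that meets $(y_j,s)$ starts at a point $s_0\in[y_j,s)$. It is tame, since otherwise $\{x_j>s_0\}$ would miss $y$, hence miss $Y$, forcing $s\le s_0$. So the negative part is integrable, and monotone convergence gives lower semicontinuity.

Finally, a right endpoint that is missing from $Y_j$ is the end of a wild upper half. The integral up to that endpoint is infinite. This remains true if $y_j$ lies in that half, because $0\le\bar p_j\le1$ on the omitted part. The claim follows.

*Step 5: an invariant set of maximizers.* The function
$$
\Phi(x)=\bar h(x)-\sum_jP_j(x_j)
$$
is upper semicontinuous on the compact set $Z\cap\overline Y$. It is finite at $y$ and equals $-\infty$ outside $Y$. Its maximizers form a nonempty compact set $Z^*\subset Z\cap Y$.

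Let $v\in Z^*$ and $v\to z$, so that $z\in Z\cap Y$. Since $P_j(v_j)$ is finite, $\bar p_j$ is integrable between $y_j$ and $v_j$. The rest of the interval from $v_j$ to $z_j$ is traversed away from $y_j$. By Step 4, the negative part of $\sigma_j\bar p_j$ is therefore integrable on every piece.

Divide Eq. (6) by $\Lambda$, using tags with $\sigma_j\bar p_j(\xi_I)>-\infty$. Take standard parts, and then the supremum over the tags. This gives

$$
\bar h(z)-\bar h(v)\ \ge\ \sum_j\sum_I|I|\sup_I\sigma_j\bar p_j\ \ge\ \sum_j\sum_I\int_I\sigma_j\bar p_j\ =\ \sum_j\big(P_j(z_j)-P_j(v_j)\big).\tag{7}
$$

Hence $z\in Z^*$, and equality holds throughout Eq. (7). So $Z^*$ is invariant, and minimality gives $Z^*=Z$.

Equality also forces the monotone function $\bar p_j$ to be constant on each piece of each move in $Z$. Every grid interval is such a piece, and $\bar p_j$ vanishes at its midpoint. Thus $\bar p_j\equiv0$ for all $j$.

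*Step 6: the contradiction.* Since all $\bar p_j$ vanish, $\Lambda$ is not of the form $|p_j(s)|$, so $\Lambda=\mu$. Also $\bar h=\Phi$ is constant on $Z$. The constant is $0$, because $\min_Q\tilde h(y_Q)=0$.

Take a cell with $\tilde h(y_Q^+)=\mu$. Then $\bar h(y_Q^+)=1$ and $\bar h(y_Q)=0$. Every $x$ in the open segment between these points lies in $Q$, where the $\bar p_j$ vanish, so
$$
\operatorname{st}\frac{h(y_Q^+)-h(y_Q)-\langle q(x),y_Q^+-y_Q\rangle}{\Lambda}=\bar h(y_Q^+)-\bar h(y_Q)=1 .
$$
Therefore $y_Q\to y_Q^+$ is a move, and $y_Q^+\in Z$. This contradicts $\bar h=0$ on $Z$. ∎

### 3.2 The common direction

We now return to real numbers.

**Lemma 3.** *Let $\psi^{(1)},\psi^{(2)},\dots$ satisfy Assumption 2 with the same $\mathcal B$. There are numbers $\gamma_n>0$ with the following property. For any nonempty finite sets $K_n\subset\operatorname{dom}\psi^{(n)}\cap\{\|w\|\le2\}$, there is $v\in\mathbb R^d$ such that the sets*
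$$
S_n=\Big\{w\in K_n:\ \langle v,\nabla\psi^{(n)}(w)\rangle\ge\max_{w'\in K_n}\langle v,\nabla\psi^{(n)}(w')\rangle-\gamma_n\Big\}
$$
*satisfy $\max_{w\in S_n}\|w-v\|\to0$ along a subsequence.*

**Proof.** Let $Lw=(b_j^Tw)_j$, which is injective. Choose $M$ so that $L$ maps the ball of radius $2$ into $X=[-M,M]^N$.

Choose $\omega_n\in(0,1/n]$ such that each derivative $(\psi_j^{(n)})'$ increases by at least $\omega_n$ over every closed interval of length $1/n$ contained in its domain and in $[-M,M]$. This is possible because each such interval contains one of finitely many intervals $[\frac k{2n},\frac{k+1}{2n}]$ lying in the domain. Set $\gamma_n=\omega_n/n$.

Given $K_n$, let $q_j^{(n)}$ equal $(\psi_j^{(n)})'$ on the smallest interval containing $b_j^TK_n$, and extend it continuously with slope $1$. It increases by at least $\omega_n$ over every interval of length $3/n$. Put
$$
h^{(n)}(z)=\max_{w\in K_n}\langle z,q^{(n)}(Lw)\rangle .
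$$

Let $\mathcal U$ be a nonprincipal ultrafilter on $\mathbb N$, and let $\mathbb K=\mathbb R^{\mathbb N}/\mathcal U$. In this ordered field, an inequality holds if it holds for a set of indices in $\mathcal U$, that is, for "most $n$". The sequences $h^{(n)}$ and $q_j^{(n)}$ define functions that satisfy the hypotheses of Lemma 2. Let $\tilde v\in X$ be the resulting point.

Let $\tilde S_n$ be the set of $w\in K_n$ with $\langle\tilde v,q^{(n)}(Lw)\rangle\ge h^{(n)}(\tilde v)-\gamma_n$. Choose $w^{(n)}\in\tilde S_n$ maximizing $\|Lw-\tilde v\|$, and let $\zeta=\lim_{\mathcal U}Lw^{(n)}\in X$.

Suppose that $s=(\zeta_j-\tilde v_j)/2\ne0$ for some $j$, and put $z=\tilde v+se_j\in X$. For most $n$,
$$
s\,q_j^{(n)}(b_j^Tw^{(n)})-\gamma_n\ \overset{①}{\le}\ h^{(n)}(z)-h^{(n)}(\tilde v)\ \overset{②}{\le}\ s\,q_j^{(n)}(z_j),
$$
where ① uses $w^{(n)}\in\tilde S_n$ and ② is Eq. (5). For most $n$, the number $b_j^Tw^{(n)}-z_j$ has the sign of $s$ and absolute value at least $3/n$. Hence $|s|\omega_n\le\omega_n/n$ for most $n$, which is impossible.

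So $\tilde v=\zeta$. It lies in the range of $L$, say $\tilde v=Lv$. For $w\in K_n$ we have $\langle\tilde v,q^{(n)}(Lw)\rangle=\langle v,\nabla\psi^{(n)}(w)\rangle$, so $\tilde S_n=S_n$. Finally, $\max_{w\in S_n}\|L(w-v)\|$ tends to $0$ along $\mathcal U$, and hence along a subsequence. ∎

## 4 Conclusion

We have shown that FIOL is stable on finite data for every order and every choice of step sizes, uniformly over separable mirror maps, and that this fails for general mirror maps. The constant is not explicit, and it must be at least exponential in the dimension for some data sets. Its true size is open. So is the case of regularizers such as the group lasso, which do not satisfy Assumption 1.

## Appendix

**Proof of Lemma 1.** By optimality in Eq. (1), the vector $(\nabla\psi(w_t)-\nabla\psi(w_{t+1}))/\eta_t$ is a subgradient of $\sum_i\phi_{t,i}(a_i^T\,\cdot)$ at $w_{t+1}$. This function is a sum of finite convex functions and polyhedral indicators, so the sum and chain rules apply [19, Theorems 23.8 and 23.9]. The vector therefore equals $\sum_ig_{t,i}a_i$ with $g_{t,i}\in\partial\phi_{t,i}(a_i^Tw_{t+1})$. Subgradients are nonnegative to the right of a minimizer and nonpositive to its left. This gives the sign condition in Eq. (2). ∎

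The next two proofs use the following facts.

*Rescaling.* For $\rho>0$, replace $w_t$ by $(w_t-u)/\rho$ and $\psi$ by $\psi(u+\rho\,\cdot)/\rho$. For a run of FIOL, also replace $\phi_{t,i}$ by $\phi_{t,i}(a_i^Tu+\rho\,\cdot)/\rho$. Gradients, subgradients and the families $\mathcal A,\mathcal B$ do not change. All hypotheses are preserved, with $(u,\epsilon)$ replaced by $(0,\epsilon/\rho)$.

*Descent.* Let $u=0$ and fix $v\in\mathbb R^d$. Write $V_t=\langle v,\nabla\psi(w_t)\rangle$. Let $\nu$ be the smallest nonzero value of $|a_i^Tv|$, or $1$ if there is none. Suppose that $\epsilon<\nu/2$ and $|a_i^T(w_{t+1}-v)|<\nu/2$ for all $i$. Whenever $a_i^Tv\ne0$, the number $a_i^Tw_{t+1}$ then has the same sign and absolute value greater than $\nu/2$. By Eq. (2),

$$
V_t-V_{t+1}=\sum_i|c_{t,i}|\,|a_i^Tv|\ \ge\ 0 .\tag{8}
$$

**Proof of Theorem 1.** Suppose that no constant works. After truncating and rescaling, for every $n$ there are a mirror map $\psi^{(n)}$ and a finite sequence that is $\frac1n$-admissible about $0$, with
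$$
\|w_1\|\le1/n,\qquad\max_t\|w_t\|=1 .
$$
Let $K_n$ be the set of its points. Take $v$ and a subsequence from Lemma 3.

If $v=0$, then $S_n=K_n$ contains a point of norm $1$, contrary to the lemma. So $v\ne0$, and $w_1\notin S_n$ for large $n$ in the subsequence. The first time at which $V$ is maximal is therefore of the form $t+1$ with $t\ge1$. Since $w_{t+1}\in S_n$ and $v$ does not depend on $n$, Eq. (8) applies for large $n$. It gives $V_t\ge V_{t+1}$, which contradicts the choice of $t+1$.

The statement about FIOL follows from Lemma 1. ∎

**Proof of Theorem 2.** The upper limit is finite by Theorem 1. Suppose that no constant works. After rescaling, for every $n$ there is a run with mirror map $\psi^{(n)}$ such that $u=0$, $\epsilon<1/n$ and $\limsup_t\|w_t\|=1$. Let $\gamma_n$ be given by Lemma 3. We suppress the index $n$ on the objects that belong to a run.

Take a limit point $w^*$ with $\|w^*\|=1$. From a subsequence of the run that converges to $w^*$, choose first $t_0$ and then $t_1>t_0$ so that the following hold.

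- (a) $\|w_{t_0}-w^*\|\le1/n$, and $\|w_t\|\le2$ for all $t\ge t_0$.
- (b) If $b_j^Tw^*\in U_j$, then $|\psi_j'(b_j^Tw_{t_1})-\psi_j'(b_j^Tw_{t_0})|\le\gamma_n/n$.
- (c) If $b_j^Tw^*$ is an endpoint of $U_j$, then $b_j^Tw_{t_1}$ is closer to it than $b_j^Tw_{t_0}$ is.
- (d) Every excited pair $(i,\sigma)$ satisfies $\sum_{t=t_0}^{t_1-1}\eta_t\big(\phi_{t,i}(2\sigma/n)-\min\phi_{t,i}\big)\ge\gamma_n$.

Apply Lemma 3 to $K_n=\{w_{t_0},\dots,w_{t_1}\}$, and let $n$ be large in the resulting subsequence. By Eq. (8), the first maximizer of $V_t$ on $[t_0,t_1]$ is $t_0$. So $w_{t_0}\to v$. By (a), $w^*\to v$ and $\|v\|=1$.

Next,
$$
V_{t_1}-V_{t_0}=\sum_j(b_j^Tv)\big(\psi_j'(b_j^Tw_{t_1})-\psi_j'(b_j^Tw_{t_0})\big).
$$
The terms covered by (b) sum to at least $-\gamma_n$ for large $n$. Consider a term covered by (c) with $b_j^Tv\ne0$. The endpoint $b_j^Tw^*$ has the sign of $b_j^Tv$. Since $0\in\overline{U_j}$, a positive endpoint is the right endpoint and a negative one is the left endpoint. So the term is nonnegative. Hence $V_{t_1}\ge V_{t_0}-\gamma_n$, which means that $w_{t_1}\in S_n$.

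If $t_0\le t<t_1$ and $w_{t+1}\in S_n$, then Eq. (8) gives $w_t\in S_n$. By backward induction, Eq. (8) holds for all $t_0\le t<t_1$. Choose an excited pair with $\sigma a_i^Tv>0$. Then
$$
\gamma_n\ \ge\ V_{t_0}-V_{t_1}\ \overset{①}{\ge}\ \nu\sum_{t=t_0}^{t_1-1}\eta_t|g_{t,i}|\ \overset{②}{\ge}\ \frac{\nu n}3\sum_{t=t_0}^{t_1-1}\eta_t\big(\phi_{t,i}(2\sigma/n)-\min\phi_{t,i}\big)\ \overset{③}{\ge}\ \frac{\nu n}3\,\gamma_n .
$$
Here ① is Eq. (8) and ③ is (d). Inequality ② follows from convexity, because $\sigma a_i^Tw_{t+1}>\nu/2>2/n$ and $\phi_{t,i}$ has a minimizer in $[-1/n,1/n]$. For $n>3/\nu$ this is a contradiction. ∎

**Proof of Corollary 1.** The origin has misfit $Y$, so Theorem 1 gives $\|w_t\|\le C\rho$. After enlarging $C$, we have $F_t(w_t)\le C\rho(\rho+\lambda)$. Since $F_t\ge0$, the first bound follows.

The subgradients of $F_t$ at $w_t$ have norm at most $G=C(\rho+\lambda)$. As in [1, Lemma 1], optimality and the three-point identity give
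$$
F_t(w_{t+1})-F_t(w)\le\frac{B_\psi(w,w_t)-B_\psi(w,w_{t+1})}\eta-\frac\alpha{2\eta}\|w_{t+1}-w_t\|^2 .
$$
Add $F_t(w_t)-F_t(w_{t+1})\le G\|w_{t+1}-w_t\|$, use $Gs-\frac{\alpha s^2}{2\eta}\le\frac{\eta G^2}{2\alpha}$, and sum over $t$. ∎

**Proof of Theorem 3.** Let $\ell=\log(e+\frac1\alpha\sum_{t\le T}\eta_t)\ge1$ and $\kappa=\sum_i\|a_i\|$. Take $g_{t,i}$ as in the proof of Lemma 1. Call $(t,i)$ *bad* if $z=a_i^Tw_{t+1}$ satisfies $|z|>\epsilon+\ell$ and $g_{t,i}z<0$. By Eq. (4), a bad pair has $|g_{t,i}|\le e^{-\ell}$.

The map $\nabla\psi$ is a bijection of $\mathbb R^d$ with a $\frac1\alpha$-Lipschitz inverse. For $t\le T+1$, define $\tilde w_t$ by
$$
\nabla\psi(\tilde w_t)=\nabla\psi(w_t)+\sum_{s<t}\ \sum_{i:\,(s,i)\text{ bad}}\eta_sg_{s,i}a_i .
$$
The added vector has norm at most $\alpha\kappa$. Hence $\|\tilde w_t-w_t\|\le\kappa$, and $\tilde w_1=w_1$.

The difference $\nabla\psi(\tilde w_t)-\nabla\psi(\tilde w_{t+1})$ is the sum of $\eta_tg_{t,i}a_i$ over the pairs that are not bad. So $\{\tilde w_t\}$ is $(\epsilon+\ell+\kappa^2)$-admissible about $0$. Apply Theorem 1, and absorb the terms in $\kappa$ using $\ell\ge1$. ∎

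**Proof of Proposition 1.** Let $J(a,b)=(-b,a)$. For $k\ge1$ put
$$
w_k=J^k(k,2),\qquad\theta_k=J^k\big(k^2,(k+1)^2\big).
$$
We first construct $\psi$ with $\nabla\psi(w_k)=\theta_k$. For $l\ne k$ let
$$
\Delta_{kl}=\frac{l^3-k^3}3-\langle\theta_k,w_l-w_k\rangle .
$$
Direct computation gives
$$
\begin{aligned}
\Delta_{kl}&=\tfrac13(l-k)^2(l+2k) &&\text{if }l-k\equiv0\pmod 4,\\
\Delta_{kl}&=\tfrac13(l-k-1)^2(l+2k+2)+2k^2+2k+\tfrac43 &&\text{if }l-k\equiv1\pmod 4,\\
\Delta_{kl}&\ge\tfrac13(l^3+2k^3) &&\text{otherwise.}
\end{aligned}
$$
In the first case, $\|w_l-w_k\|=|l-k|$ and $\|\theta_l-\theta_k\|\le\sqrt2\,|l-k|(l+k+2)$. In the other cases, $\Delta_{kl}$ is at least a positive constant times $k^2+l^2$, while $\|w_l-w_k\|^2+\|\theta_l-\theta_k\|=O(k^2+l^2)$. So there is $c\in(0,1)$ such that, for all $k\ne l$,
$$
\Delta_{kl}\ge c\big(\|w_l-w_k\|^2+\|\theta_l-\theta_k\|\big).
$$

Define
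$$
\pi_k(w)=\frac{k^3}3+\langle\theta_k,w-w_k\rangle+\frac c2\|w-w_k\|^2 .
$$
For fixed $w$ we have $\pi_k(w)=-\frac23k^3+O(k^2)$. So $\sup_k\pi_k$ is finite and $c$-strongly convex. Since $\|w_l-w_k\|\ge1$, for $\|e\|\le c/2$ we have
$$
(\pi_l-\pi_k)(w_l+e)=\Delta_{kl}-\frac c2\|w_l-w_k\|^2+\big\langle\theta_l-\theta_k-c(w_l-w_k),e\big\rangle\ge0 .
$$
Thus $\sup_k\pi_k=\pi_l$ within distance $c/2$ of $w_l$. Let $\psi$ be the convolution of $\sup_k\pi_k$ with a smooth, even probability density supported in the ball of radius $c/4$. Then $\psi$ is $C^\infty$ and $c$-strongly convex, and $\nabla\psi(w_k)=\theta_k$.

Let $x_t=J^{t+1}(0,1)$, which takes four values cyclically, and let $n_t=t^2+(t+2)^2$. Then
$$
\theta_{t+1}-\theta_t=n_tx_t,\qquad x_t^Tw_{t+1}=2,\qquad x_t^Tw_t=-t .
$$

For the first claim, take $f_t(w)=\frac12(x_t^Tw-3)^2$ and $\eta_t=n_t$. Since $\nabla f_t(w_{t+1})=-x_t$, the sequence $\{w_t\}$ satisfies the optimality condition of Eq. (1). Its loss in round $t$ is $\frac12(t+3)^2$, while the origin has loss $\frac92$. So the regret is $\Theta(T^3)$.

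For the second claim, take $\eta=3$ and present the loss $\max\{0,1-x_t^Tw/3\}$ exactly $n_t$ times in a row, for $t=1,2,\dots$. By monotonicity of $(\nabla\psi)^{-1}$, every point with $\nabla\psi(w)=\theta_t+jx_t$ and $0\le j\le n_t$ satisfies $x_t^Tw\le2$. The loss has gradient $-x_t/3$ at these points, so each step adds $x_t$ to $\nabla\psi$. The run therefore passes through every $w_k$. Its dual iterates move along segments whose distance from the origin is at least $(t+1)^2$. Since $\nabla\psi$ is bounded on bounded sets, the primal iterates tend to infinity. ∎
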